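\documentclass[english,final]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{float,amsmath,amsthm,amssymb,cite}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Polar Rank Analysis for Localizing Directional Sources without
Pattern or Energy-decay Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper examines the localization of any finite number of directional
sources in the plane from their aggregate power, observed on an open
window that may be small and far from all of them. The field of each
source is its own unknown radiation pattern times its own unknown decay
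law, or a finite sum of such products. It is shown that this model has
only one kind of local ambiguity: a point source can imitate line
sources. If such fields with distinct centers cancel on an open set,
then, away from finitely many lines and circles, each is locally a sum of
terms $P\,d^{\alpha}(\log d)^{n}$, where $P$ is a polynomial and $d$ is
the distance to a line joining two centers. Hence the noise-free field on
the window determines the position of every source that is nowhere of
this form. Examples are the law $r^{-\beta}e^{-\kappa r}$, $\kappa>0$,
with any positive continuous pattern, and the law $r^{-\beta}$,
$\beta>0$, with any positive real-analytic pattern. For a known number of
sources outside the window, with smooth positive factors that satisfy a
nondegeneracy condition, an estimator based on $M$ noisy samples attains
a squared error of order $1/M$ in probability.
\end{abstract}

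\section{Introduction}

Localization from power measurements is usually based on a formula for
the decay of energy with range \cite{SheHu,MeeMitNar}. Under water, such
a formula is hard to obtain. Moreover, ships, transducers, and antennas
do not radiate equally in all directions, and their patterns are rarely
known to the observer.

Several works replace the decay formula by structural assumptions.
Following the matrix completion approach of \cite{ChoMit}, Chen and Mitra
\cite{CheMit17} assume that each source produces a translate of
$u(x)u(y)$, with $u$ unknown, symmetric, and unimodal. They handle two
sources by rotating the axes until the observation matrix has rank one.
In \cite{CheMit19}, the same authors consider an unknown isotropic law
shared by all the sources. They bound the error for one source, and for
many sources they propose a matrix factorization whose justification is
left open. Identifiability and estimation of a single isotropic source
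with an unknown law are studied in \cite{PatBanMic}. Multiple directional
transmitters have been approached with trained networks \cite{YeFanHua}.
These works do not say whether the aggregate field of several sources
with unknown patterns and laws determines their positions.

This paper answers that question. It keeps the idea of \cite{CheMit17}
that a source is recognized by low rank in the right coordinates, but
takes the coordinates to be range and bearing. An isotropic product
$u(x)u(y)$ must be Gaussian, whereas every field of the form pattern
times law has rank one in polar coordinates about its source.

The difficulty is that each source carries two unknown functions, and a
change of pattern can absorb much of a displacement. For omnidirectional
sources, an identity between fields is linear in the unknown laws. Sums
of radial functions are studied in \cite{AgrQui}, and linear identities
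of this kind are the abelian relations of web geometry, which are
accessible to Abel's elimination method \cite{PerPir,GolLyc}. Unknown
patterns make the identity bilinear, so it must first be brought to a
form where elimination applies.

The contributions are the following.
\begin{itemize}
\item We classify the local identities among fields of finite polar rank,
for any number of centers and with locally integrable factors. All of
them come from the fields of line sources. Consequently, a source that
nowhere imitates line sources is located by the field on any open window.
\item For a known number of nondegenerate sources outside the window,
with smooth positive factors, we prove Lipschitz stability of the
positions. We also construct an estimator whose squared error has order
$1/M$, as when all the patterns and laws are known.
\end{itemize}

Section \ref{sec:model} describes the model. Section \ref{sec:ident}
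presents the classification and the identifiability result, and Section
\ref{sec:samples} treats noisy samples. Section \ref{sec:concl}
concludes. The longer proofs are in the Appendix.

\section{System Model}
\label{sec:model}

Identify the plane with $\C$ through $z=x+iy$. There are $K$ sources at
distinct unknown positions $s_1,\dots,s_K$. The range and the bearing of
$z$ from source $k$ are $r_k=|z-s_k|$ and $\varphi_k=\arg(z-s_k)$. The
aggregate power is
\begin{equation}
h=\sum_{k=1}^{K}h_k,\qquad h_k(z)=a_k(\varphi_k)f_k(r_k),
\label{eq:model}
\end{equation}
where the \emph{pattern} $a_k$ and the \emph{law} $f_k$ are unknown.
Patterns and laws are both called \emph{factors}. The field is observed
on a nonempty open window $\A$, which need not contain any source. The
model of \cite{CheMit19}, and the Gaussian field simulated in
\cite{CheMit17}, have constant patterns and a common law.

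A source that radiates in several frequency bands may have a different
pattern and law in each. The identifiability results allow for this.

\begin{defn}[Finite polar rank]
A function on an open set has \emph{finite polar rank about $s$} if, near
every point other than $s$, it equals almost everywhere a finite sum
$\sum_i a_i(\varphi)f_i(r)$. Here $(r,\varphi)$ are polar coordinates
about $s$, and the factors are complex-valued and locally integrable.
\end{defn}

Thus an observation matrix whose rows are ranges and whose columns are
bearings has locally bounded rank, however fine the grid. A
\emph{decomposition} of $h$ writes it as a finite sum of such functions
about distinct centers. No positivity, monotonicity, or symmetry is
imposed. Below, a disc is an open disc whose closure avoids the centers
under discussion.

\section{Polar Rank Analysis for Identifiability}
\label{sec:ident}

\subsection{The Line Source Ambiguity}

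Let $L$ be a line, and let $d_L(z)$ be the distance from $z$ to $L$. In
polar coordinates about any point of $L$,
\[
d_L^{-\beta}=|\sin(\varphi-\varphi_L)|^{-\beta}\,r^{-\beta},
\]
where $\varphi_L$ is the direction of $L$. A source with this pattern and
this law can therefore slide along $L$ without changing its field. The
example belongs to the following family.

\begin{defn}[Line type]
A \emph{line field} of $L$ is a finite sum of terms
\begin{equation}
P(x,y)\,d_L^{\alpha}\,(\log d_L)^{n},
\label{eq:line}
\end{equation}
where $P$ is a polynomial, $\alpha\in\C$, and $n\geq0$ is an integer. A
function is of \emph{line type} about $s$ on a disc $\D$ if it equals
there, almost everywhere, a finite sum of line fields of lines that pass
through $s$ and miss $\D$.
\end{defn}

Call a finite linear combination of functions $r^{\alpha}(\log r)^{n}$ a
\emph{power-log sum}. Expanding (\ref{eq:line}) shows that, off $L$, a
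line field has finite polar rank about every point of $L$, and that its
laws are power-log sums.

\subsection{Classification of Cancelling Fields}

The main result is that line fields are the only way to cancel. For
distinct points $s_1,\dots,s_K$, let $\Sigma$ be the union of the lines
through two of them and of the circles having two of them as the ends of
a diameter.

\begin{thm}[Cancelling fields]
\label{thm:main}
Let $K\geq2$, and let $\D$ be a disc disjoint from $\Sigma$. Suppose that
$h_k$ has finite polar rank about $s_k$ on $\D$, and that
$\sum_k h_k=0$ almost everywhere on $\D$. Then each $h_k$ equals, almost
everywhere on $\D$, a sum of line fields of the lines joining $s_k$ to
the other centers.
\end{thm}

The proof first shows that all the factors are analytic, and then
continues them to $\C^2$. There, the set of points at zero range from
$s_k$ consists of two complex lines. The other sources are not singular
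along these lines, so the patterns of source $k$ must obey a differential
equation with a regular singular point. These equations make elimination
possible at infinite range, and force every law to be a power-log sum. A
homogenization argument then yields (\ref{eq:line}).

\subsection{Identifiability of the Positions}

Call a source \emph{regular} on a disc if its field is of line type about
its position on no subdisc.

\begin{thm}[Identifiability]
\label{thm:ident}
Let $h=\sum_{k=1}^K h_k$ be a decomposition on $\A$.
\begin{enumerate}
\item[a)] If source $k$ is regular on some disc in $\A$, then $s_k$ is a
center of every decomposition of $h$ on $\A$. If this holds for all $k$,
then every decomposition has at least $K$ centers, and every
decomposition with $K$ centers has the true positions.
\item[b)] If $h_k$ is of line type about $s_k$ on a disc $\D\subset\A$,
then $h$ has a decomposition on $\D$ in which $s_k$ is not a center.
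\end{enumerate}
\end{thm}
\begin{proof}
For a), subtract the two decompositions and merge terms with a common
center. If $s_k$ is absent from the second, then the term centered at
$s_k$ is $h_k$. Either it is the only term and vanishes, or Theorem
\ref{thm:main} applies on a subdisc that misses the set $\Sigma$ of the
pooled centers. Both cases contradict regularity. For b), assign each
line field in $h_k$ to another point of its line.
\end{proof}

In particular, the field of a single regular source has finite polar rank
about its position and about no other point. The search over rotations in
\cite{CheMit17} thus has a counterpart in a search over centers.

Regularity can be checked with the following result.

\begin{lem}[Products of line type]
\label{lem:product}
Suppose that $a(\varphi)f(r)$ is nonzero and of line type on a disc. Then
$f$ is a power-log sum on some interval. If, in addition, $a$ is
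real-analytic on the whole circle, then $a(\varphi)f(r)$ is a polynomial
in $(x,y)$ on the disc.
\end{lem}

Hence a source in (\ref{eq:model}) with positive continuous factors is
regular on every disc in each of the following cases.
\begin{enumerate}
\item[R1)] The law is not a power-log sum on any interval. The pattern is
arbitrary. This covers spreading with absorption,
$f(r)=r^{-\beta}e^{-\kappa r}$ with $\kappa>0$, and the Gaussian law.
\item[R2)] The pattern is real-analytic on the circle, and the law is not
a polynomial on any interval. This covers $f(r)=r^{-\beta}$ with
$\beta>0$.
\end{enumerate}
These conditions concern only the source to be located. The other
sources, and the competing decompositions, are unrestricted.

\section{Localization from Noisy Samples}
\label{sec:samples}

\subsection{Assumptions}

Let $\A$ be a disc. The measurements are
\[
Y_l=h(z_l)+\xi_l,\qquad l=1,\dots,M,
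\]
where the $z_l$ are uniform on $\A$, the $\xi_l$ are
$\mathcal{N}(0,\sigma^2)$, and all these variables are independent.

Fix $K$, a constant $B\geq1$, a compact set $\mathcal{S}$ disjoint from
$\overline{\A}$, and a compact interval in $(0,\infty)$ whose interior
contains all the distances between $\mathcal{S}$ and $\overline{\A}$. Let
$\Theta$ consist of the parameters $\theta=(s_k,a_k,f_k)_{k\leq K}$ with
$s_k\in\mathcal{S}$, patterns defined on the circle, and laws defined on
that interval, such that every factor is at least $1/B$ and has $C^{1,1}$
norm at most $B$. Write $h_\theta$ for the field (\ref{eq:model}) and
$\mathbf{s}\in\R^{2K}$ for the vector of positions. The estimator knows
only $\Theta$.

The true parameter lies in $\Theta$ and has distinct positions. Each true
source $a(\varphi)f(r)$ is assumed to be \emph{nondegenerate} in the
following sense.
\begin{enumerate}
\item[A1)] The law $f$ is not a power-log sum on any interval.
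\item[A2)] Let $b(\varphi)$ and $g(r)$ be locally integrable, and let
$c\in\R^2$. If $bf+ag+c\cdot\nabla(af)$ is of line type on a disc in
$\A$, then $c=0$ and $bf+ag=0$ on that disc.
\end{enumerate}
Condition A2 says that no first-order change of the source is of line
type. It holds for standard directional sources.

\begin{lem}[Nondegenerate sources]
\label{lem:nondeg}
Let $a$ be positive, real-analytic on the circle, and not $\pi$-periodic.
Let $f(r)=r^{-\beta}e^{-\kappa r}$ or $f(r)=e^{-\kappa r^2}$, with
$\beta,\kappa>0$. Then A1 and A2 hold.
\end{lem}

Pure power laws violate A1, and constant patterns violate A2. Such
sources are covered by Theorem \ref{thm:ident} when they are regular, but
not by the rate proved below.

\subsection{Location Estimator}

Algorithm \ref{alg:est} corrects a least squares fit by a linear
statistic of the residuals. The weight of the statistic balances
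worst-case bias against variance, in the manner of \cite{Don}.

Place an $N_0\times N_0$ grid of squares inside $\A$. A line or a circle
meets $O(N_0)$ of the squares. We may therefore fix $N_0$, of order
$K^2$, so that the set $\Sigma$ of any $K$ points misses at least one
square.

\begin{algorithm}
\begin{enumerate}
\item Fit all the data by least squares over $\Theta$. Take the first
square missed by the set $\Sigma$ of the fitted positions. Let $\D$ be
the concentric disc whose diameter is half the side. Norms and inner
products below refer to the uniform distribution on $\D$.
\item Split the samples in $\D$ into halves $\mathcal{I}_1$ and
$\mathcal{I}_2$. Fit $\mathcal{I}_1$ by least squares over $\Theta$,
obtaining $\hat h$ and $\hat{\mathbf{s}}$.
\item For $\omega\in L^2(\D;\R^{2K})$, define
\[
\mathrm{bias}(\omega)=\sup\big|\mathbf{s}'-\hat{\mathbf{s}}
-\langle\omega,h_{\theta'}-\hat h\rangle\big|.
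\]
The supremum is over $\theta'\in\Theta$ with
$\|h_{\theta'}-\hat h\|\leq M^{-3/8}$, and $\mathbf{s}'$ is labeled so as
to be closest to $\hat{\mathbf{s}}$. Choose $\hat\omega$ that minimizes
$\mathrm{bias}(\omega)+M^{-1/2}\|\omega\|$ to within $1/M$.
\item Output
\[
\mathbf{s}^{+}=\hat{\mathbf{s}}+\frac{1}{|\mathcal{I}_2|}
\sum_{l\in\mathcal{I}_2}\hat\omega(z_l)\big(Y_l-\hat h(z_l)\big).
\]
\end{enumerate}
\caption{\label{alg:est}Localization with unknown patterns and laws}
\end{algorithm}

\begin{thm}[Stability and localization error]
\label{thm:rate}
Under the assumptions of this section, the following hold up to a
relabeling of the sources.
\begin{enumerate}
\item[a)] There is a constant $C$, depending on $\Theta$, $\A$, and the
true parameter, such that every $\theta'\in\Theta$ satisfies
\[
|\mathbf{s}'-\mathbf{s}|\leq C\|h_{\theta'}-h\|_{L^2(\A)}.
\]
\item[b)] As $M\to\infty$, the output of Algorithm \ref{alg:est}
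satisfies $|\mathbf{s}^{+}-\mathbf{s}|^2=O_P(1/M)$.
\end{enumerate}
\end{thm}

As a benchmark, suppose that $\sigma>0$ and that all the factors are
known. Two position vectors at distance $M^{-1/2}$ then give data
distributions with bounded Kullback--Leibler divergence, so they cannot
be told apart reliably. Not knowing the $2K$ factors therefore does not
change the order of the error.

\section{Conclusions}
\label{sec:concl}

When the field of each source has finite rank in range and bearing, the
aggregate field on an open window locates every source that nowhere
imitates line sources. This holds for any finite number of sources. For a
known number of smooth, positive, nondegenerate sources outside the
window, the parametric rate is attainable from noisy samples. The
constants in that result are not explicit, and no claim is made about the
computational cost of the estimator.

\section*{Appendix}

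\subsection{Proof of Theorem \ref{thm:main}}

Fix $z_0\in\D$. For each $k$, choose a representation
\[
h_k=\sum_{i=1}^{m_k}a_{k,i}(\varphi_k)f_{k,i}(r_k)
\]
near $z_0$ with as few terms as possible. By minimality, the patterns of
source $k$ are linearly independent on every neighborhood of
$\varphi_k(z_0)$, and its laws are linearly independent on every
neighborhood of $r_k(z_0)$. A source with $m_k=0$ has no factors, and the
statements about it below are trivial.

\subsubsection{Analyticity of the Factors}

Smoothing by integration is a standard device for functional equations
\cite{Jar}. Here it is combined with a contraction.

Give source $k$ the local coordinates $r_k-r_k(z_0)$ and
$r_k(z_0)(\varphi_k-\varphi_k(z_0))$. Their gradients are orthonormal at
$z_0$. Since $z_0\notin\Sigma$, the directions from $z_0$ to two sources
are neither parallel nor perpendicular. The transition map
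$(u,v)\mapsto(U,V)$ between two of these coordinate systems therefore has
an orthogonal Jacobian matrix at the origin, with all entries of modulus
strictly between $0$ and $1$.

Choose a small interval $I=[-R,R]$ on which all the factors are
integrable. We require that on $I\times I$ the representations hold, and
that the first partial derivatives of all transition maps are nonzero and
of modulus at most some $\varrho<1$. Put
$J=(-(1-\varrho)R,(1-\varrho)R)$. Every transition map sends $I\times J$
and $J\times I$ into $I\times I$.

Integrate $h_k=-\sum_{j\neq k}h_j$ against test functions in
$C_c^\infty(J)$ that are dual to one family of factors of $h_k$. This
isolates the factors of the other family. Thus every factor $\psi$
equals, almost everywhere on $I$, a finite sum of terms
\[
\mathcal{B}(p,q)(u)=\int_J p(U(u,v))\,q(V(u,v))\,\chi(v)\,dv,
\]
where $p$ and $q$ are factors and $\chi\in C_c^\infty(J)$. With all norms
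taken on $I$,
\begin{align*}
\|\mathcal{B}(p,q)\|_{1}&\leq C\|p\|_1\|q\|_1,\\
\|\mathcal{B}(p,q)\|_{C^N}&\leq
C_N\min\{\|p\|_{C^N}\|q\|_1,\ \|p\|_1\|q\|_{C^N}\}.
\end{align*}
The first bound follows by changing variables to $(U,V)$. The second
follows by using $V$, or $U$, as the variable of integration before
differentiating in $u$.

Suppose that every factor $\psi$ has an approximant $\psi^0$ with
$\|\psi-\psi^0\|_1\leq\epsilon\leq1$ and $\|\psi^0\|_{C^N}\leq A$.
Replace each $\mathcal{B}(p,q)$ by
$\mathcal{B}(p^0,q)+\mathcal{B}(p-p^0,q^0)$. The error is
$\mathcal{B}(p-p^0,q-q^0)$, so the new approximants have error at most
$C'\epsilon^2$ and $C^N$ norm at most $C_N'A$. Starting from a small
$\epsilon$ and iterating, the errors decay doubly exponentially while the
norms grow at most exponentially. By the interpolation inequality
\[
\|g\|_{C^{N-1}}\leq C\|g\|_1^{1/(N+1)}\|g\|_{C^N}^{N/(N+1)},
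\]
the approximants converge in $C^{N-1}$. Since $N$ is arbitrary, all the
factors are smooth on $I$.

We can now use point evaluations in place of test functions. Every factor
is a finite linear combination of functions
$p(U(u,v_l))\,q(V(u,v_l))$ with $v_l\in J$. Let $A_n$ be the maximum of
$\sup_I|\psi^{(n)}|/n!$ over all factors, and let
$A(\delta)=\sum_nA_n\delta^n$ as a formal series. The inner functions are
analytic, and their Taylor series without the constant term have a common
convergent majorant $\mu(\delta)=\varrho\delta+O(\delta^2)$. Hence,
coefficient by coefficient,
\begin{equation}
A(\delta)\leq C\,A(\mu(\delta))^2.
\label{eq:majorant}
\end{equation}

Fix $\varrho<\varrho_1<1$, and take $n_0\geq1$ with
$2C(A_0+1)\varrho_1^{n_0}\leq\frac12$. Put
$F=\sum_{n<n_0}A_n\delta^n$ and $G_N=\sum_{n=n_0}^{N}A_n\delta^n$. For
small $\delta\geq0$, independently of $N$, we have
$\mu(\delta)\leq\varrho_1\delta$ and $F(\mu(\delta))\leq A_0+1$. It
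follows that $G_N(\mu(\delta))\leq\varrho_1^{n_0}G_N(\delta)$. Summing
the terms of degrees $n_0$ to $N$ in (\ref{eq:majorant}) gives
\[
G_N(\delta)\leq C''\delta+\tfrac12G_N(\delta)+CG_N(\delta)^2,
\]
with $C''$ independent of $N$. For small $\delta$, this excludes
$G_N(\delta)=1/(4C)$. As $G_N(0)=0$, continuity gives
$G_N(\delta)<1/(4C)$ on an interval independent of $N$. So $A(\delta)$
converges, and the factors are analytic.

Since $z_0$ was arbitrary, each $h_k$ is analytic on $\D$ after a change
on a null set. It now suffices to prove the theorem near $z_0$.

\subsubsection{Continuation to Complex Coordinates}

Treat $z$ and $w=\bar z$ as independent complex variables. Put
$Z_k=z-s_k$, $W_k=w-\bar s_k$, and
\begin{align*}
\rho_k&=Z_kW_k, & D_k&=Z_k\partial_z-W_k\partial_w,\\
\tau_k&=Z_k/W_k, & E_k&=Z_k\partial_z+W_k\partial_w.
\end{align*}
On the real plane, $\rho_k=r_k^2$, $\tau_k=e^{2i\varphi_k}$, and
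$E_k=r_k\,\partial/\partial r_k$. The laws are holomorphic germs in
$\rho_k$ and are annihilated by $D_k$. The patterns are holomorphic germs
in $\tau_k$ and are annihilated by $E_k$.

Let $\Delta\subset\C^2$ be the union of the \emph{null lines} $Z_k=0$ and
$W_k=0$, the lines $Z_jW_k=Z_kW_j$, and the irreducible conics
$Z_jW_k=-Z_kW_j$, where $j\neq k$. On $X=\C^2\setminus\Delta$, the $2K$
vector fields $D_k,E_k$ are pairwise linearly independent. The base point
$(z_0,\bar z_0)$ lies in $X$.

We use the following observation.

$(*)$ \emph{If $h_k$ and one of its two families of factors extend
holomorphically to a bidisc in the coordinates $(\rho_k,\tau_k)$, then so
does the other family.}

Indeed, suppose that the laws extend. The Wronskian in $\rho_k$ of the
laws together with $h_k$ vanishes identically. So, for fixed $\tau_k$,
$h_k$ is a unique linear combination of the laws. Its coefficients are
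found by evaluation at $m_k$ suitable values of $\rho_k$, and are
therefore holomorphic in $\tau_k$. The other case is symmetric.

\begin{lem}[Continuation]
\label{lem:cont}
All the factors continue analytically along every path in $X$. Moreover:
\begin{enumerate}
\item[a)] The laws of source $k$ are entire functions of $\log\rho_k$.
\item[b)] Every $c\neq0$, with finitely many exceptions, has a
neighborhood on which all branches of the patterns of source $k$ are
holomorphic in $\tau_k$.
\item[c)] A generic point of the null line $Z_k=0$ has a neighborhood to
which all branches of $h_k$ extend holomorphically.
\end{enumerate}
\end{lem}
\begin{proof}
Zerner's theorem \cite{Zer}, \cite[Thm.~9.4.7]{Hor}, has the following
special case. If a holomorphic function on a ball is annihilated by a
holomorphic vector field, and the vector field does not lie in the
complex tangent line at a boundary point, then the function extends
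across that point.

Suppose that all the factors are holomorphic on a ball whose closure lies
in $X$. At any boundary point, at most one of the $2K$ vector fields lies
in the complex tangent line. All the factors extend across that point,
except possibly one family belonging to one source $k$. But then
$h_k=-\sum_{j\neq k}h_j$ extends, and so does the remaining family, by
$(*)$. The factors thus extend to a larger ball, and hence to the largest
concentric ball in $X$. This gives continuation along every path in $X$.

Next, let $\Gamma$ be a component of $\Delta$ that is not a level curve
of the argument of a given factor. Near a generic point of $\Gamma$, this
argument and a defining function of $\Gamma$ are coordinates on a bidisc.
Continuing along a disc parallel to $\Gamma$ shows that every branch of
the factor extends to the whole bidisc.

The null line $Z_k=0$ is not a level curve of $\rho_j$ or $\tau_j$ for
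$j\neq k$. So all $h_j$ with $j\neq k$ extend there, which proves c).
Likewise, if a level curve $\rho_k=c\neq0$ is a component of $\Delta$,
then it is not a level curve of any of the other $2K-1$ functions. By
$(*)$, the laws of source $k$ extend across its generic points.

Finally, a level curve of $\rho_k$ or $\tau_k$ that is not contained in
$\Delta$ meets $X$ in a connected set. Continuation along it does not
change the one-variable germs of the corresponding factors. To study any
branch near a value $c$, we may therefore move it into a fixed
neighborhood of a generic point of the level curve of $c$. Only finitely
many level curves lie in $\Delta$, so b) follows. In the same way, every
$c\neq0$ has a neighborhood on which all branches of the laws are
holomorphic. The monodromy theorem gives a).
\end{proof}

\subsubsection{Differential Equations at the Null Lines}

\begin{lem}[Regular singular points]
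\label{lem:fuchs}
There is $\epsilon>0$ such that every branch of the patterns of source
$k$ over $0<|\tau_k|<\epsilon$ is a basis of solutions of an equation
\begin{equation}
D_k^{m_k}u+\sum_{i<m_k}c_i(\tau_k)D_k^iu=0,
\label{eq:fuchs}
\end{equation}
where the $c_i$ are meromorphic on $|\tau_k|<\epsilon$ and holomorphic at
$0$. The same holds for the laws, with $E_k$ and $\rho_k$ in place of
$D_k$ and $\tau_k$.
\end{lem}
\begin{proof}
Drop the index $k$. Move the branch along a level curve into the
neighborhood given by Lemma \ref{lem:cont}c). There $(\rho,W)$ are
coordinates, the null line is $\rho=0$, and $D=-W\partial_W$. The
functions
\[
u_j=E^jh=\sum_i a_i\,E^jf_i,\qquad 0\leq j<m,
\]
are holomorphic. The matrix $(E^jf_i)$ is annihilated by $D$, and its
determinant is not identically zero. Hence the $u_j$ and the $a_i$
satisfy the same monic equation of order $m$ in $D$. Its coefficients
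depend only on $\tau$. By Cramer's rule, they are holomorphic functions
divided by the Wronskian $\det(D^iu_j)$, so they are meromorphic.

If the restrictions of the $u_j$ to $\rho=0$ are linearly dependent, take
a combination that vanishes there, divide it by $\rho$, and substitute it
for one of the $u_j$ involved. This preserves the equation and lowers the
order to which the Wronskian vanishes along $\rho=0$. After finitely many
steps, the restrictions are independent. Their Wronskian is then not
identically zero, so the coefficients have no pole at $\tau=0$.

For the laws, repeat the argument with the functions $D^jh$ and the
coordinates $(\tau,W)$, in which $E=W\partial_W$.
\end{proof}

Let $\mathbf{f}_k(\lambda)$ be the row vector of the laws of source $k$,
as an entire function of $\lambda=\log\rho_k$. Lemma \ref{lem:fuchs}
gives a constant matrix $\mathbf{B}_k$ with
\begin{equation}
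\mathbf{f}_k(\lambda+2\pi i)=\mathbf{f}_k(\lambda)e^{2\pi i\mathbf{B}_k}.
\label{eq:monodromy}
\end{equation}
By Gr\"onwall's inequality, it also gives
$\mathbf{f}_k(\lambda)=O(e^{C|\lambda|})$ in a left half-plane.

\subsubsection{Growth at Infinite Range}

Choose $z_1$ that is neither a center nor the midpoint of two centers.
Write $w=e^t$, and consider the simply connected region
\[
|z-z_1|<\delta,\qquad\operatorname{Re}t>T.
\]
For small $\delta$ and large $T$, it maps into $X$, and $|\tau_k|<\epsilon$
on it for all $k$. Continue the factors to this region. Each $h_k$
satisfies an equation (\ref{eq:fuchs}) there. In these coordinates,
\[
D_k=(z-s_k)\partial_z-(1-\bar s_ke^{-t})\partial_t,
\]
so $\det(D_j,D_k)\to s_j-s_k\neq0$ as $\operatorname{Re}t\to\infty$.
After decreasing $\delta$ and increasing $T$, these determinants are
bounded away from zero. The coefficients of the $D_k$ and of
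(\ref{eq:fuchs}) are then bounded, as are their derivatives of any fixed
order.

We now eliminate. For an operator $Q$, write $Qh_k\equiv0$ if $Qh_k$ is a
combination, with such bounded coefficients, of derivatives of
$h_1,\dots,h_K$ of order lower than that of $Q$. Then
\[
D_k^{m_k}h_k\equiv0,\qquad
\Big(\prod_{j\neq k}D_j^{m_j}\Big)h_k\equiv0.
\]
The first relation is (\ref{eq:fuchs}). The second follows from
$h_k=-\sum_{j\neq k}h_j$, because reordering vector fields produces only
terms of lower order.

The symbols of these two operators are binary forms whose resultant is
bounded away from zero. By Sylvester's theorem, they generate all the
forms of degree $n=\sum_jm_j$, with bounded coefficients. So every
derivative of order $n$ of every $h_k$ is a bounded combination of
derivatives of lower order. The vector $\mathbf{y}$ of all derivatives of
order less than $n$ therefore satisfies
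$|\partial_t\mathbf{y}|\leq C|\mathbf{y}|$, and
$\mathbf{y}(z_1,t)=O(e^{C|t|})$.

The laws are recovered from
\[
(D_k^ih_k)_{i<m_k}=(D_k^ia_{k,j})_{i,j}\;\mathbf{f}_k^{\text{T}}.
\]
The matrix here is a fundamental matrix of a linear system in
$\log\tau_k$ with bounded coefficients. Its inverse is thus
$O(e^{C|t|})$. Since $\log\rho_k=t+\text{const}+o(1)$ at $z=z_1$, we
obtain $\mathbf{f}_k(\lambda)=O(e^{C|\lambda|})$ in a right half-plane as
well.

By (\ref{eq:monodromy}), $\mathbf{f}_k(\lambda)e^{-\lambda\mathbf{B}_k}$
is a single-valued holomorphic function of $\rho_k\neq0$. It has
polynomial growth at $0$ and at $\infty$, so it is a Laurent polynomial.
Hence every law is a power-log sum. In particular, there is a nonzero
polynomial $q$ with
\begin{equation}
q(E_k)h_k=0\quad\text{for all }k.
\label{eq:euler}
\end{equation}

\subsubsection{Homogenization}

Let $E=\bigoplus_kE_k$ act on the finite-dimensional space
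$\bigoplus_k\operatorname{span}\{E_k^nh_k:n\geq0\}$. In a generic complex
line through the base point, follow a path in $X$ to a distant point, go
once around a large circle, and return along the same path. On the
circle, each $\tau_k$ stays close to a generic constant, so the patterns
are unchanged by Lemma \ref{lem:cont}b). Each $\log\rho_k$ increases by
$4\pi i$. The loop therefore acts as $e^{2\pi iE}$.

It follows that the components of $\Pi(e^{2\pi iE})(h_k)_k$ sum to zero
for every polynomial $\Pi$. The nilpotent part $N$ of $E$ is a polynomial
in $e^{2\pi iE}$. So is the spectral projection for the eigenvalues of
$E$ in one coset of $\mathbb{Z}$. Treating each coset separately, assume
that
\[
h_k=\sum_{j=0}^{d}h_{k,j},
\]
where $h_{k,j}$ lies in the generalized eigenspace of $E_k$ for the
eigenvalue $\alpha-j$. We have $\sum_kN^nh_k=0$ for all $n\geq0$.

Return to the real plane. For $\nu$ near $1$, define
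\begin{align*}
H_k(z,\nu)&=\nu^{\alpha}\,(\nu^{N}h_k)(z/\nu)\\
&=\sum_{j=0}^{d}\nu^{j}\,h_{k,j}\big(z+(1-\nu)s_k\big).
\end{align*}
The second equality holds because $E_k$ generates the dilations about
$s_k$. The first expression gives $\sum_kH_k=0$. The second gives
$T_k^{d+1}H_k=0$, where $T_k=\partial_\nu+s_k\cdot\nabla$. The $T_k$
commute, so $\prod_{j\neq k}T_j^{d+1}$ also annihilates $H_k$.

Modulo $T_k$, this product equals
$\prod_{j\neq k}((s_j-s_k)\cdot\nabla)^{d+1}$. The $(d+1)$th power of the
latter operator therefore annihilates $H_k$. Setting $\nu=1$ and summing
over the cosets, we obtain for some $n$
\begin{equation}
\prod_{j\neq k}\big((s_j-s_k)\cdot\nabla\big)^{n}h_k=0.
\label{eq:pde}
\end{equation}

Let $L$ range over the distinct lines joining $s_k$ to the other centers.
Let $(x_L,y_L)$ be Cartesian coordinates with origin $s_k$ and first axis
$L$, so that $d_L=|y_L|$. On a small disc, every solution of
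(\ref{eq:pde}) has the form
\begin{equation}
h_k=\sum_Lu_L,\qquad u_L=\sum_ix_L^i\,g_{L,i}(y_L),
\label{eq:ridge}
\end{equation}
with finite sums. This follows by induction on the number of lines,
since differentiation in a direction transverse to $L$ maps the functions
of the form $u_L$ onto themselves.

The operator $E_k$ preserves the form of each $u_L$, and
$\sum_Lq(E_k)u_L=0$ by (\ref{eq:euler}). Hence $q(E_k)u_L$ is annihilated
both by a power of the derivative along $L$ and by a product of
derivatives along the other lines. These operators have coprime
homogeneous symbols, so $q(E_k)u_L$ is a polynomial. Thus
$q_1(E_k)u_L=0$ for some nonzero polynomial $q_1$, that is,
\[
q_1\Big(i+y_L\frac{d}{dy_L}\Big)g_{L,i}=0
\]
for each index $i$. The solutions of this Euler equation are power-log
sums in $|y_L|$. So each $u_L$ is a line field of $L$, which proves
Theorem \ref{thm:main}.

\subsection{Proof of Lemma \ref{lem:product}}

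Write $af=\sum_Lu_L$, where $u_L$ is a line field of $L$ and the lines
are distinct. Restrict this identity to a ray on which it holds almost
everywhere and $a\neq0$. Then $f$ agrees with a power-log sum $\tilde f$
on an interval.

If $a$ is analytic on the circle, then $a\tilde f$ is analytic on the
punctured plane. It equals $\sum_Lu_L$ on the sector that is bounded by
the lines and contains the disc. Along a boundary ray of this sector,
lying in a line $L$, all the other terms are analytic. So $u_L$ extends
analytically across the ray. Write $u_L$ as in (\ref{eq:ridge}) and
evaluate it at several values of $x_L$. Each $g_{L,i}$ is then analytic
at $0$. A power-log sum that is analytic at $0$ is a polynomial, so $u_L$
is a polynomial. Remove $L$ and repeat the argument on the larger sector,
until no line remains.

\subsection{Proof of Lemma \ref{lem:nondeg}}

A nonzero power-log sum cannot decay faster than every power of $r$.
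Together with analyticity, this gives A1. It also shows that $f$ and
$f/r$ are linearly independent modulo power-log sums on every interval.
For the Gaussian law, the same is true of $f$, $f'$, and $f/r$.

For A2, measure bearings from the direction of $c$, and work on a small
rectangle in $(\varphi,r)$. Use brackets for functions of $\varphi$
modulo multiples of $a$, and for functions of $r$ modulo power-log sums.
The hypothesis of A2 gives
\[
[b]\otimes[f]+|c|\big([a\cos\varphi]\otimes[f']
-[a'\sin\varphi]\otimes[f/r]\big)=0.
\]
For the Gaussian law, $|c|[a\cos\varphi]=0$, so $c=0$. For the other law,
$f'=-\kappa f-\beta f/r$. The coefficient of $[f/r]$ then gives
\[
|c|(\beta a\cos\varphi+a'\sin\varphi)=\gamma a
\]
for a constant $\gamma$. By analyticity, this holds on the whole circle.
At $\varphi=0$ and $\varphi=\pi$ it gives $|c|\beta=\gamma=-|c|\beta$, so
again $c=0$.

In both cases, $[b]=0$ follows. Hence $bf+ag$ is $a$ times a function of
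$r$. If it were nonzero, it would be a polynomial by Lemma
\ref{lem:product}. Then $a$ would be a homogeneous polynomial in
$(\cos\varphi,\sin\varphi)$. Positivity forces the degree to be even, so
$a$ would be $\pi$-periodic, a contradiction.

\subsection{Proof of Theorem \ref{thm:rate}}

Fix a disc $\D\subset\A$ whose closure misses the set $\Sigma$ of the true
positions. Norms are those of $L^2(\D)$, and factors are regarded as
functions on $\D$ through the true coordinates $(r_k,\varphi_k)$.

\subsubsection{Uniqueness}

Suppose that $h_{\theta'}=h$ on $\D$, with $\theta'\in\Theta$. By A1 and
Lemma \ref{lem:product}, every true source is regular. Theorem
\ref{thm:ident} gives $\mathbf{s}'=\mathbf{s}$ after relabeling. By
Theorem \ref{thm:main}, or trivially if $K=1$, each
$a_kf_k-\tilde a_k\tilde f_k$ is of line type, where $\tilde a_k$ and
$\tilde f_k$ are the factors of $\theta'$.

If $\tilde a_k/a_k$ took two values within a small coordinate rectangle,
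we could solve for $f_k$ from the two corresponding rays. Then $f_k$
would be a power-log sum on an interval, contrary to A1. So
$\tilde a_k/a_k$ is constant on $\D$, and A2 gives
$\tilde a_k\tilde f_k=a_kf_k$. The factors are thus unique on $\D$ up to
scale.

\subsubsection{Linearized Stability}

For $\mathbf{c}=(c_k)\in\R^{2K}$ and square-integrable $b_k(\varphi_k)$
and $g_k(r_k)$ with $\langle b_k,a_k\rangle=0$, define
\[
\mathcal{T}(\mathbf{c},b,g)=\sum_k\big(b_kf_k+a_kg_k
-c_k\cdot\nabla(a_kf_k)\big).
\]
Each summand has finite polar rank. If the sum vanishes, Theorem
\ref{thm:main} and A2 give $c_k=0$ and $b_kf_k+a_kg_k=0$. Then $b_k$ is a
multiple of $a_k$, so $b_k=g_k=0$. Thus $\mathcal{T}$ is injective.

To show that its range is closed, we use the compactness argument for
additive models \cite{BreFri}. Consider the $2K$ closed subspaces
$\{b(\varphi_k)f_k\}$ and $\{a_kg(r_k)\}$ of $L^2(\D)$. Let $\zeta$ and
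$\eta$ be two of the $2K$ coordinates $\varphi_k,r_k$, with densities
$p_\zeta$ and $p_\eta$. The map $(\zeta,\eta)$ has nonzero Jacobian on
$\overline{\D}$, and therefore bounded multiplicity. So the product of
the orthogonal projections onto the two corresponding subspaces has
squared Hilbert--Schmidt norm at most
\[
C\int_{\D}\frac{dx\,dy}{p_\zeta(\zeta(z))\,p_\eta(\eta(z))}.
\]
The function $1/p_\zeta(\zeta(z))$ is integrable, because $\zeta$ has
bounded range. It is bounded away from the two points where a level curve
of $\zeta$ is tangent to $\partial\D$. By transversality, these differ
from the two points for $\eta$. The integral is therefore finite.

It follows that the Gram operator of the $2K$ subspaces is the identity
plus a compact operator. Their sum map has closed range and a
finite-dimensional kernel. Imposing finitely many constraints and adding
the position directions preserves closedness of the range. As the factors
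are bounded above and below, we obtain
\begin{equation}
e\triangleq|\mathbf{c}|+\sum_k(\|b_k\|+\|g_k\|)
\leq C\|\mathcal{T}(\mathbf{c},b,g)\|.
\label{eq:lower}
\end{equation}
In particular, there is $\omega^*\in L^2(\D;\R^{2K})$ with
$\langle\omega^*,\mathcal{T}(\mathbf{c},b,g)\rangle=\mathbf{c}$.

\subsubsection{Nonlinear Stability}

Given $\theta'\in\Theta$, label its positions so that they are closest to
$\mathbf{s}$. Rescale each pair $(\tilde a_k,\tilde f_k)$, keeping the
product fixed, so that $b_k=\tilde a_k-a_k$ is orthogonal to $a_k$. The
scale lies in $[B^{-2},B^2]$. Put $g_k=\tilde f_k-f_k$ and
$\mathbf{c}=\mathbf{s}'-\mathbf{s}$. Since $\Theta$ is compact in the
$C^1$ topology, uniqueness implies that $e\to0$ as
$\|h_{\theta'}-h\|\to0$.

For functions on $\D$ with bounded $C^{1,1}$ norm, interpolation gives
$\|u\|_\infty+\|\nabla u\|\leq C\|u\|^{1/2}$. By Taylor expansion in the
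positions, $h_{\theta'}-h-\mathcal{T}(\mathbf{c},b,g)$ equals
\[
\sum_k\big(b_kg_k-c_k\cdot\nabla(\tilde a_k\tilde f_k-a_kf_k)\big)
+O(|\mathbf{c}|^2),
\]
and so has norm $O(e^{3/2})$. When $\|h_{\theta'}-h\|$ is small,
(\ref{eq:lower}) therefore gives $e\leq C\|h_{\theta'}-h\|$ and
\begin{equation}
\big|\mathbf{s}'-\mathbf{s}-\langle\omega^*,h_{\theta'}-h\rangle\big|
\leq C\|h_{\theta'}-h\|^{3/2}.
\label{eq:expansion}
\end{equation}
Since $\mathcal{S}$ is bounded, part a) follows.

\subsubsection{Error of the Estimator}

The fields $h_\theta$ are uniformly bounded, and their metric entropy in
the supremum norm is $O(\epsilon^{-1/2})$. For such a class, with
Gaussian noise, least squares has $L^2$ error $O_P(M^{-2/5})$
\cite[Chs.~5 and 9]{Gee}.

By part a), the positions fitted in Step 1 are consistent. With
probability tending to one, the closure of the selected disc therefore
misses the true set $\Sigma$. There are finitely many candidate discs, so
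it suffices to analyze Steps 2--4 on each fixed disc with this property.
The samples in that disc are uniform, and their number has order $M$.

With probability tending to one, $\|\hat h-h\|\leq M^{-3/8}$. On this
event, every $\theta'$ in Step 3 satisfies
$\|h_{\theta'}-h\|\leq2M^{-3/8}$, and for large $M$ the labelings agree.
Applying (\ref{eq:expansion}) to $\theta'$ and to the fitted parameter,
and subtracting, gives $\mathrm{bias}(\omega^*)=O(M^{-9/16})$. By the
choice of $\hat\omega$,
\[
\mathrm{bias}(\hat\omega)=O(M^{-1/2}),\qquad\|\hat\omega\|=O(1).
\]

Now condition on the first half of the samples and on
$|\mathcal{I}_2|$. The mean of $\mathbf{s}^+$ is
$\hat{\mathbf{s}}+\langle\hat\omega,h-\hat h\rangle$. The true parameter
is one of the $\theta'$ in Step 3, so this mean is within
$\mathrm{bias}(\hat\omega)$ of $\mathbf{s}$. The total variance is at most
\[
\frac{(\sigma^2+\|h-\hat h\|_\infty^2)\,\|\hat\omega\|^2}
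{|\mathcal{I}_2|}=O_P(1/M).
\]
Chebyshev's inequality proves part b).

\end{document}
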